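\documentclass[11pt]{article}
\usepackage{palatino}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}

\newcommand{\tenT}{{\mathcal T}}
\newcommand{\tenZ}{{\mathcal Z}}
\newcommand{\matF}{\mathbf{F}}
\newcommand{\matM}{\mathbf{M}}
\newcommand{\opt}{{\sf Opt}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\In}[1]{{\sf In}(#1)}
\newcommand{\Out}[1]{{\sf Out}(#1)}
\renewcommand{\paragraph}[1]{\par\vspace*{0.3cm}\noindent{\it #1}: }

\begin{document}
\title{On the Limits of Dynamic Gridding for Distributed Tucker Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An iteration of the HOOI procedure for the Tucker decomposition multiplies an $N$-dimensional tensor by $N$ chains of factor matrices. Chakaravarthy et al.\ distribute this work over $P$ processors by choosing the TTM-tree of least arithmetic cost, and then the dynamic gridding scheme of least communication volume for that tree. We determine how far the approach is from the least volume of any algorithm.

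We first find that least volume up to an absolute constant, independent of $N$, of $P$ and of the shape. The lower bound covers every equal partition of the tensor entries and every algorithm whose messages are continuous functions of them. It assumes that the factor matrices are generic and replicated, and that each mode is compressed at least twofold, to a length of at least two. We then show that, when $P$ is at most the smallest core length, dynamic gridding on the best possible tree loses a factor $\Theta(\sqrt P)$ in the worst case. If $P$ is a power of two, static grids already achieve this factor. On the tree of least arithmetic cost, the loss is unbounded for $N=4$ and $P=2$, and can grow exponentially with $N$.
\end{abstract}

\section{Introduction}
The Tucker decomposition compresses an $N$-dimensional tensor $\tenT$ into a small core and one factor matrix per mode. A standard way to refine a decomposition is higher-order orthogonal iteration (HOOI) \cite{hooi}. For each mode $n$, an iteration multiplies $\tenT$ by the factor matrices of all the other modes. These $N$ chains of tensor-times-matrix (TTM) products make up the {\em TTM component}. When $\tenT$ is spread over $P$ processors, the component requires communication.

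Chakaravarthy et al.\ \cite{source} minimize the volume of this communication within a natural family of algorithms. Our objective is to find the minimum over all algorithms, and to measure the family against it.

\subsection*{Prior Work}
\paragraph{Algorithms}
Austin et al.\ \cite{austin} cut the tensor into blocks by a processor grid and sum the partial results after each TTM. Kaya and U\c{c}ar \cite{ucar} share products among the chains by arranging them in a tree. Chakaravarthy et al.\ \cite{source} let the grid change between the nodes of the tree, which they call {\em dynamic gridding}. Their planner finds a tree of minimum computational load and then the best grids for it. Minster et al.\ \cite{minster} compute the same $N$ products within a randomized Tucker algorithm. They use an {\em all-at-once} scheme, a special case of the algorithm of Al Daas et al.\ \cite{aldaas}, which postpones all summation across processors to the end of a chain. Both papers show that this can communicate less than a sequence of distributed TTMs.

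\paragraph{Lower bounds}
The closest lower bounds are those of Al Daas et al.\ \cite{aldaas}. They concern a single chain, and they also charge for moving the factor matrices. They apply to {\em atomic} algorithms, in which each product of a tensor entry with entries of all the matrices is formed on one processor. Distributed TTM-trees are in general not atomic. Moreover, when the factors are replicated, bounds for separate chains do not capture the problem: if $P$ divides the length of mode $n$, then splitting that mode makes the $n$th chain free. The cost arises because one layout must serve all the chains.

\subsection*{Our Contributions}
We work in the model of Section~\ref{sec:model}. The tensor entries are partitioned equally, the factors are generic and replicated, and messages are continuous functions of the tensor. Mode $n$ is compressed from length $L_n$ to length $K_n$, where $L_n\ge 2K_n\ge 4$.
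\begin{itemize}
\item
{\it Minimum volume:}
We give a formula for the minimum volume of the TTM component that is correct up to an absolute constant (Theorem~\ref{thm:main}). There is no additive error term and no loss that grows with $N$.

\item
{\it Dynamic gridding on the best tree:}
For $P\le\min_n K_n$, some tree and gridding scheme come within $O(\sqrt P)$ of the minimum (Theorem~\ref{thm:upper}). On a family of three-dimensional tensors, every tree and scheme lose $\Omega(\sqrt P)$ (Theorem~\ref{thm:gap}). When $P$ is a power of two, the upper bound needs only a static grid, so regridding does not improve the order of the worst-case loss.

\item
{\it Dynamic gridding on load-optimal trees:}
Consider cubical tensors with even $N\ge4$, integer compression ratio $r\ge3$, and core length divisible by $P$. On these, the planner of \cite{source} loses a factor of at least $r^{N/2-1}/(NP)$ to a static grid on another tree. The load of that tree tends to the minimum as $r$ or $N$ grows (Theorem~\ref{thm:planner}).
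\end{itemize}
The main technical step concerns the linear map from $\tenT$ to the outputs of all the chains. We show that, up to a factor $64$, no set of tensor entries has smaller rank under this map than the best box of the same size. The proof is an induction over the modes that loses nothing from one mode to the next.

\subsection*{Related Work}
Rank arguments for communication with real-valued messages go back to Abelson \cite{abelson}. Solomonik et al.\ \cite{solomonik} bound the communication of bilinear algorithms through the ranks of column subsets. Ju et al.\ \cite{ju} bound such ranks for Kronecker products, by passing from arbitrary sets to staircases and from staircases to rectangles. We follow that outline. Our matrix is a stack of $N$ Kronecker products with overlapping row spaces, and the passage to boxes needs a new inequality. For the passage to staircases we use the footprint argument from coding theory \cite{heijnen,beelen}. On the arithmetic side, Kaya and Robert \cite{robert} show that finding a tree of minimum load is NP-hard.

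\section{The TTM Component}
In this section, we fix notation, define the class of algorithms, and recall trees and grids.

\subsection{Preliminaries}
The tensor $\tenT$ has index set $\Omega=[L_1]\times\cdots\times[L_N]$, where $N\ge2$, and $|\tenT|$ denotes its number of entries. The factor matrix $\matF_n$ has size $L_n\times K_n$ and orthonormal columns. Throughout, $L_n\ge 2K_n\ge4$. As in \cite{source}, all the chains of an iteration use the same factors, and the task is to compute
\[
\tenZ_n=\tenT\times_1\matF_1^T\cdots\times_{n-1}\matF_{n-1}^T\times_{n+1}\matF_{n+1}^T\cdots\times_N\matF_N^T,
\qquad 1\le n\le N.
\]
Here $\times_j\matF_j^T$ applies $\matF_j^T$ to every fiber along mode $j$. We call the entries of $\tenZ_1,\ldots,\tenZ_N$ the {\em outputs}.

Let $r_n=L_n/K_n$ and $G=\prod_nK_n$, so that $|\tenZ_n|=r_nG$. Number the modes so that $r_1$ is the largest ratio, and put
\[
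Y_k=\sum_{n\ne k}|\tenZ_n|,\qquad Y=Y_1=\min_kY_k .
\]

\subsection{Distributed Setup}
\label{sec:model}
\paragraph{Algorithms}
The number of processors $P\ge2$ divides $|\tenT|$, and $m=|\tenT|/P$. A {\em layout} partitions $\Omega$ into sets $S_1,\ldots,S_P$ of size $m$. Processor $p$ starts with the entries in $S_p$ and, as in \cite{source}, with all the factor matrices. The outputs are partitioned into sets $O_1,\ldots,O_P$ of any sizes, and $p$ must finish with the exact values of those in $O_p$.

The processors exchange real numbers, called words. Each word or output produced by a processor is a function of its initial data and of the words it has received. The {\em volume} is the total number of words sent, in the worst case over $\tenT$. We impose one regularity condition: on some nonempty open set of tensors, the schedule of messages is fixed and every word is continuous in $\tenT$. This prevents packing several reals into one word. Local computation is unrestricted, and both partitions may depend on the factors. Let $\opt$ be the minimum volume over all partitions and algorithms.

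\paragraph{Generic factors}
Let $\matM$ be the matrix of the linear map $\tenT\mapsto(\tenZ_1,\ldots,\tenZ_N)$. We write $\matM[O,S]$ for the submatrix with rows $O$ and columns $S$, and $\matM[S]$ when all rows are kept. The factors are {\em generic} if every submatrix has the largest rank that it attains over all choices of orthonormal factors. Almost all factors are generic. Indeed, the choices form a connected analytic manifold, so each of the finitely many minors vanishes either identically or on a null set. We assume generic factors throughout. We may therefore bound any rank from below by substituting factors of our choice.

\subsection{Trees and Grids}
We recall the definitions of \cite{source}.

\paragraph{TTM-trees}
A TTM-tree has $\tenT$ at its root and one leaf for each mode. Every other node $u$ is {\em internal} and is labeled with a mode $n$. It receives a tensor $\In{u}$ from its parent and computes $\Out{u}=\In{u}\times_n\matF_n^T$, at a load of $K_n|\In{u}|$. The path to leaf $n$ has $N-1$ internal nodes, one for each mode other than $n$. The children of the root have depth $1$. They carry at least two different labels, since leaf $n$ cannot lie below a node labeled $n$.

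\paragraph{Gridding schemes}
A {\em grid} is a vector of positive integers $(q_1,\ldots,q_N)$ with product $P$ and with $q_n\le K_n$ for all $n$. It {\em splits} mode $n$ if $q_n\ge2$. A {\em dynamic scheme} assigns a grid to the root and to each internal node. An internal node $u$ with label $n$ and grid $q$ incurs volume $(q_n-1)|\Out{u}|$. If its grid differs from that of its parent, it {\em regrids} and incurs a further $|\In{u}|$. A scheme that never regrids is {\em static}.

\paragraph{The all-at-once scheme}
This scheme \cite{aldaas,minster} lies outside the above family. To compute $\tenZ_n$, each processor multiplies its block by the matching rows of the factors along all the modes except $n$. The $P/q_n$ processors that share a range of mode $n$ then sum their results. The total volume is $\sum_n(P/q_n-1)|\tenZ_n|$.

\section{Minimum Communication Volume}
A {\em box} is a real vector $b$ with $1\le b_n\le L_n$ for all $n$. Its size is $|b|=\prod_nb_n$. Define
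\[
c(b)=\prod_n\min\{b_n,K_n\},\qquad
e_n(b)=\max\{b_n/K_n-1,\,0\},\qquad
E(b)=\sum_ne_n(b),
\]
and
\[
\rho(b)=c(b)\,(1+E(b)),\qquad V=P\cdot\min\{\rho(b):|b|=m\}.
\]
We shall see that a block with side lengths $b$ can describe its contribution to all the outputs in $\rho(b)$ words.

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:model}, with $L_n\ge2K_n\ge4$ for all $n$,
\[
\frac{1}{6720}\min\{V,PY\}\ \le\ \opt\ \le\ \min\{24V,\,2PY\}.
\]
\end{theorem}

For example, if all the ratios equal $r\ge P$, then $V=PG\,(1+N(rP^{-1/N}-1))$. In this case $\opt$ is $\Theta(P^{1-1/N})$ times the number of outputs. We have not tried to optimize the constants.

The proof has four parts. We reduce the lower bound to a counting problem on down-sets, and then compare down-sets with boxes. This gives the bound up to an additive term, which we remove by a separate argument. Finally, we describe matching algorithms.

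\subsection{From Volume to Down-sets}
\begin{lemma}
\label{lem:rank}
Processor $p$ sends at least $\rank\matM[\overline{O_p},S_p]$ words, where $\overline{O_p}$ is the set of outputs of the other processors.
\end{lemma}
\begin{proof}
Let $t$ be this rank. Start from a tensor in the open set of the regularity condition. Vary only its entries in $S_p$, within a $t$-dimensional subspace on which the submatrix is injective. The initial data of the other processors is fixed, so their outputs are determined by the words that $p$ sends. These words therefore define a continuous injective map on an open subset of $\mathbb R^t$. By invariance of domain, there are at least $t$ of them.
\end{proof}

A set $S\subseteq\Omega$ is a {\em down-set} if it is closed under decreasing any coordinate. Call the coordinate $x_n$ of a point {\em high} if $x_n>K_n$. Let $c(S)$ count the points of $S$ with no high coordinate, and let $z(S)$ count those with exactly one.

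\begin{lemma}
\label{lem:foot}
For every $S\subseteq\Omega$, there is a down-set $S^*\subseteq\Omega$ with $|S^*|=|S|$ and $\rank\matM[S]\ge c(S^*)+z(S^*)$.
\end{lemma}
\begin{proof}
This is the footprint argument. Let the columns of $\matF_n$ be an orthonormal basis for the polynomials of degree less than $K_n$, evaluated at $1,\ldots,L_n$. To each vector $x$ of positive integers, associate the monomial $\prod_ny_n^{x_n-1}$, viewed as a function of $y\in\Omega$. If $x$ has at most one high coordinate, its monomial lies in the row space of $\matM$.

Scan all monomials in graded lexicographic order. Keep a monomial if its restriction to $S$ is not a linear combination of earlier ones. The kept monomials form a basis for the functions on $S$, so their index set $S^*$ has size $|S|$. A linear dependence can be multiplied by any variable, so every multiple of a discarded monomial is discarded. The monomial $y_n^{L_n}$ is discarded, because $\prod_{i\le L_n}(y_n-i)$ vanishes on $\Omega$. Hence $S^*$ is a down-set in $\Omega$. Its points with at most one high coordinate give independent vectors in the row space of $\matM[S]$.
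\end{proof}

\subsection{From Down-sets to Boxes}
We shall slice a down-set along one mode at a time. A constant loss at each step would become exponential in $N$. To avoid it, we measure size through the function $a$ below, whose inverse on $[0,1)$ is the convex function $\varphi$:
\[
a(t)=\frac{t}{1+t},\qquad \varphi(t)=\frac{t}{1-t}.
\]
The first lemma bounds the size $\mu$ of a single slice.

\begin{lemma}
\label{lem:slice}
Let $2\le K\le L$, and let $\mu,\xi,d\ge0$ with $\xi+d<1$. Put $\gamma(\beta)=K+(\beta-K)/32$. Suppose that
\[
a(\mu)\le \xi/K+d
\qquad\text{and}\qquad
a(\beta\mu)\le\xi+\gamma(\beta)\,d\quad\text{for all real }\beta\in[K,L].
\]
Then $\mu\le\varphi(\xi)/L+\varphi(\xi+d)-\varphi(\xi)$.
\end{lemma}
\begin{proof}
Let $u=1-\xi$ and $\varepsilon=d/u<1$. For $\gamma\ge0$ with $\gamma\varepsilon<1$, we have
\begin{equation}
\label{eq:phi}
\varphi(\xi+\gamma d)=\frac{\xi}{u}+\frac{\gamma\varepsilon}{u(1-\gamma\varepsilon)}\le\frac{1}{u(1-\gamma\varepsilon)}.
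\end{equation}
Taking $\gamma=1$ shows that the claim is equivalent to $u\mu\le\xi/L+\varepsilon/(1-\varepsilon)$.

{\it Case 1: $(L-1)K\varepsilon\ge\frac23(L-K)$.}
The condition rearranges to $1/K-\varepsilon\le Q$, where $Q=\varepsilon/2+(1-\varepsilon)/L$. Let $w=\xi/K+d$. Then
\[
w=\varepsilon+\xi(1/K-\varepsilon)\le\varepsilon+\xi Q,
\qquad
1-w\ge1-\xi/2-u\varepsilon\ge(1-\varepsilon)(1-\xi/2).
\]
The first hypothesis gives $\mu\le w/(1-w)$. Since $u\le(1-\xi/2)^2$, we obtain
\[
(1-\varepsilon)u\mu\le(1-\xi/2)(\varepsilon+\xi Q)\le\varepsilon-\xi\varepsilon/2+\xi Q=\varepsilon+\xi(1-\varepsilon)/L,
\]
which is the claim.

{\it Case 2: Case 1 fails and $L\varepsilon\le6$.}
Let $\gamma=\gamma(L)$. Then
\[
\gamma\,(1+(L-1)\varepsilon)\le K+\tfrac23(L-K)+\tfrac7{32}(L-K)\le L.
\]
Equivalently, $\gamma(1-\varepsilon)\le L(1-\gamma\varepsilon)$. In particular, $\gamma\varepsilon<1$. The second hypothesis at $\beta=L$ and the equality in \eqref{eq:phi} give $Lu\mu\le\xi+L\varepsilon/(1-\varepsilon)$.

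{\it Case 3: Case 1 fails and $L\varepsilon>6$.}
The failure of Case 1 implies $K\varepsilon<2/3$. So $\beta=6/\varepsilon$ lies in $[K,L]$, and
\[
\gamma(\beta)\,\varepsilon=\tfrac{31}{32}K\varepsilon+\tfrac6{32}\le\tfrac56 .
\]
The second hypothesis and \eqref{eq:phi} give $\beta\mu\le6/u$, that is, $u\mu\le\varepsilon$.
\end{proof}

The next lemma is stated in the form needed for the induction. The parameter $\alpha$ absorbs the terms $e_n$ of the modes that have already been removed.

\begin{lemma}
\label{lem:box}
Let $N\ge0$, $\alpha\ge32$ and $\sigma,\tau>0$. Suppose that every box $b$ satisfies
\[
\sigma\,c(b)\,(\alpha+E(b))\ge a(\tau|b|).
\]
Then every down-set $S$ satisfies
\[
\sigma\,(\alpha\,c(S)+32\,z(S))\ge a(\tau|S|).
\]
\end{lemma}
\begin{proof}
We use induction on $N$. For $N=0$, the set $S$ is empty or a single point, and the claim is immediate.

Let $N\ge1$, $K=K_N$ and $L=L_N$. The slices $S^i=\{x:(x,i)\in S\}$ are down-sets in $N-1$ modes, and $S^1\supseteq\cdots\supseteq S^L$. Put
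\[
\mu_i=\tau|S^i|,\qquad c_i=\sigma\,c(S^i),\qquad w_i=\sigma\,(\alpha\,c(S^i)+32\,z(S^i)).
\]
Fix the last side of the box at $1$. The hypothesis then becomes the hypothesis in $N-1$ modes with the same parameters. If we fix it at $\beta\in[K,L]$, we get the hypothesis with parameters $\alpha+\beta/K-1$, $K\sigma$ and $\beta\tau$. By induction,
\begin{equation}
\label{eq:slices}
a(\mu_i)\le w_i,\qquad a(\beta\mu_i)\le Kw_i+(\beta-K)c_i\quad\text{for }\beta\in[K,L].
\end{equation}
We have $c(S)=\sum_{i\le K}c(S^i)$ and $z(S)=\sum_{i\le K}z(S^i)+\sum_{i>K}c(S^i)$. So the left side of the claim equals
\[
R=\sum_{i\le K}w_i+32\sum_{i>K}c_i .
\]
We may assume $R<1$, and must show that $\sum_i\mu_i\le\varphi(R)$.

Since $\alpha\ge32$, the numbers $w_i-32c_i$ are nonnegative and nonincreasing in $i$. Define
\[
\xi=K(w_K-32c_K),\qquad
d_i=\begin{cases}w_i-\xi/K&\text{if }i\le K,\\ 32c_i&\text{if }i>K.\end{cases}
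\]
Then $R=\xi+\sum_id_i$. The monotonicity gives $w_i\le\xi/K+d_i$ and $0\le c_i\le d_i/32$ for every $i$. By \eqref{eq:slices}, Lemma~\ref{lem:slice} applies to $(\mu_i,\xi,d_i)$. Summing over the $L$ slices,
\[
\sum_i\mu_i\le\varphi(\xi)+\sum_i\bigl(\varphi(\xi+d_i)-\varphi(\xi)\bigr)\le\varphi\Bigl(\xi+\sum_id_i\Bigr)=\varphi(R),
\]
where the second inequality holds because $\varphi$ is convex.
\end{proof}

\begin{lemma}
\label{lem:expansion}
Every $S\subseteq\Omega$ of size $m$ satisfies $\rank\matM[S]\ge V/(64P)$.
\end{lemma}
\begin{proof}
As a function of one side $b_n\ge0$, the quantity $\rho(b)$ is increasing and concave, and it vanishes at $0$. So enlarging a box does not decrease $\rho(b)$ and does not increase $\rho(b)/|b|$. By shrinking or enlarging an arbitrary box to size $m$, we obtain
\[
(P/V)\,\rho(b)\ge\min\{1,|b|/m\}\ge a(|b|/m).
\]
Hence Lemma~\ref{lem:box} applies with $\alpha=32$, $\sigma=P/V$ and $\tau=1/m$. For the down-set of Lemma~\ref{lem:foot}, it gives $32(P/V)(c(S^*)+z(S^*))\ge a(1)=1/2$.
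\end{proof}

Consider any algorithm, and let $v$ be its volume. Deleting the rows $O_p$ lowers a rank by at most $|O_p|$. Lemmas~\ref{lem:rank} and~\ref{lem:expansion} therefore give
\begin{equation}
\label{eq:additive}
v\ge V/64-(|\tenZ_1|+Y).
\end{equation}

\subsection{Removing the Additive Term}
The next lemma shows that an algorithm either sends a constant fraction of the output size, or already meets the bound $\Omega(PY)$.

\begin{lemma}
\label{lem:output}
Either $|\tenZ_1|+Y\le104\,v$ or $PY\le208\,v$.
\end{lemma}
\begin{proof}
We substitute factors that select coordinates. Given injections $\pi_n:[K_n]\to[L_n]$, let column $k$ of $\matF_n$ be the unit vector at position $\pi_n(k)$. Each output then copies one entry of $\tenT$. Call an output of $\tenZ_n$ {\em proper} if its index along mode $n$ is outside the image of $\pi_n$. If it copies the entry $x$, then $n$ is the only mode for which $x_n$ is outside the image of $\pi_n$. So distinct proper outputs copy distinct entries. It follows that $\rank\matM[O,S]$ is at least the number of proper outputs in $O$ that copy an entry of $S$.

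The {\em slice} $(n,i)$ is the set $\{x\in\Omega:x_n=i\}$. Let $g_n(i)$ be a processor that holds the largest part of it. Let $\nu_n$ be the probability that a uniformly random $x\in\Omega$ is not held by $g_n(x_n)$.

Choose the injections independently and uniformly. An output of $\tenZ_n$ with index $i$ along mode $n$ is proper with probability $1-1/r_n\ge1/2$. Independently of this, it copies a uniformly random entry of the slice $(n,i)$. By Lemma~\ref{lem:rank}, $v$ is at least the number of proper outputs that copy an entry not held by their own processor. Taking expectations,
\begin{equation}
\label{eq:nu}
v\ge\frac12\sum_n\nu_n|\tenZ_n|.
\end{equation}
For $n\ne j$ and uniform $x$, the processors $g_n(x_n)$ and $g_j(x_j)$ are independent. Hence
\[
1-\nu_n-\nu_j\le\Pr[g_n(x_n)=g_j(x_j)]\le\max_p\Pr[g_n(x_n)=p]\le1/P+\nu_n .
\]
Thus $2\nu_n+\nu_j\ge1/2$, and at most one mode has $\nu_n<1/6$. By \eqref{eq:nu},
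\begin{equation}
\label{eq:Y}
Y\le12\,v.
\end{equation}
If $\nu_1\ge1/4$, then \eqref{eq:nu} also gives $|\tenZ_1|\le8v$, and the first alternative holds.

Suppose that $\nu_1<1/4$. Let $k_p$ be the number of slices $(1,i)$ of which $p$ holds at least half. Markov's inequality gives $\sum_pk_p\ge L_1/2$, and $|S_p|=m$ gives $k_p\le2L_1/P$. Put $k'_p=\min\{k_p,K_1\}$. Then
\[
\sum_pk'_p\ge\frac{L_1}{2}\min\Bigl\{1,\frac{K_1P}{2L_1}\Bigr\}=\frac{K_1}{4}\min\{2r_1,P\}.
\]
Fix $p$. Choose $\pi_1$ so that its image includes $k'_p$ of these slices, and choose the other injections at random. In each selected slice, at least $Y/(2K_1)$ entries are copied by proper outputs of $\tenZ_2,\ldots,\tenZ_N$. By symmetry, all the entries of the slice are equally likely to be among them. So the rows of $\tenZ_2,\ldots,\tenZ_N$ have rank at least $k'_pY/(4K_1)$ on the columns $S_p$.

The sets $O_p$ together contain only $Y$ of these rows. Lemma~\ref{lem:rank} now gives
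\[
v\ge\frac{Y}{16}\min\{2r_1,P\}-Y.
\]
With \eqref{eq:Y}, this yields $Y\min\{2r_1,P\}\le208\,v$. If $P\le2r_1$, the second alternative holds. Otherwise $r_1Y\le104\,v$. Since $Y\ge2G$ and $r_1\ge2$, we have $r_1Y\ge|\tenZ_1|+Y$, and the first alternative holds.
\end{proof}

Under the first alternative, \eqref{eq:additive} gives $V\le64\cdot105\,v=6720\,v$. Under the second, $PY\le208\,v$. This proves the lower bound of Theorem~\ref{thm:main}.

\subsection{Matching Algorithms}
Both algorithms list the entries of $\tenT$ in some order and give each processor a run of $m$ consecutive entries.

\paragraph{Volume $2PY$}
List the entries by their index along mode $1$. Every processor sends its contribution to $\tenZ_2,\ldots,\tenZ_N$ to processor $1$, which takes $(P-1)Y$ words. The part of $\tenZ_1$ with first index $i$ depends only on the slice $(1,i)$. Assign it to the first processor that meets the slice. Each further processor that meets the slice sends $G/K_1\le Y$ partial sums. This happens at most once per boundary between runs, so at most $P-1$ times in all.

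\paragraph{Volume $24V$}
First, a block $B$ with integer side lengths $b$ has $\rank\matM[B]\le\rho(b)$. Indeed, there are subspaces $U_j\subseteq\mathbb R^{b_j}$ of dimension $\min\{b_j,K_j\}$ such that the rows of $\tenZ_n$, restricted to $B$, lie in
\[
U_1\otimes\cdots\otimes U_{n-1}\otimes\mathbb R^{b_n}\otimes U_{n+1}\otimes\cdots\otimes U_N .
\]
This space has dimension $c(b)(1+e_n(b))$, and all $N$ of them contain $\bigotimes_jU_j$, which has dimension $c(b)$.

Now let $b$ be a box that attains $V$. Let $A$ be the set of modes with $K_n<b_n<2K_n$, and let $k=\lceil\log_2\prod_{n\in A}(1+e_n(b))\rceil$. Then $k\le|A|$ and $k\le1+2\sum_{n\in A}e_n(b)$. Form a box $b'$ by keeping every side with $b_n\ge2K_n$, setting $b'_n=2K_n$ on $k$ modes of $A$, and setting all the other sides to $1$. Since $|b|/c(b)=\prod_n(1+e_n(b))$, we have
\[
c(b')\le c(b),\qquad |b'|/c(b')\ge m/c(b),\qquad 1+E(b')\le2(1+E(b)).
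\]
Cut each $[L_n]$ into intervals with lengths between $\lceil b'_n\rceil$ and $2\lceil b'_n\rceil-1$. If $b'_n=1$, these are singletons. Otherwise $e_n(b')\ge1$, and every length $\ell$ satisfies $\ell/K_n-1\le2e_n(b')+1+1/K_n\le4e_n(b')$. So each of the resulting blocks has at least $|b'|$ entries, and rank at most $8\,c(b')(1+E(b))$.

List the entries block by block. A run meets at most $m/|b'|+2\le3\,c(b)/c(b')$ blocks, and hence $\rank\matM[S_p]\le24\rho(b)=24V/P$. Each processor writes its contribution to the outputs in an agreed basis of the column space of $\matM[S_p]$. It sends the coordinates to processor $1$, which adds up the contributions. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Dynamic Gridding on the Best Tree}
We now compare the family of \cite{source} with $\opt$, allowing the tree and the grids to be chosen together. We first bound the loss, and then construct tensors on which the bound is attained.

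It is convenient to rewrite $\rho$. For a box of size $m$, put $t_n=\min\{r_n,L_n/b_n\}$. Since $\prod_nL_n/b_n=P$, we have
\begin{equation}
\label{eq:psi}
P\rho(b)=\Psi(t):=G\,\Bigl(\prod_nt_n\Bigr)\Bigl(1+\sum_n(r_n/t_n-1)\Bigr).
\end{equation}
The function $\Psi$ is nondecreasing in each variable on $\prod_n[1,r_n]$. Indeed, as a function of $t_k$ it is a positive multiple of $r_k+t_k\sum_{n\ne k}(r_n/t_n-1)$.

\subsection{Upper Bound on the Loss}
\begin{theorem}
\label{thm:upper}
If $P\le\min_nK_n$, then some TTM-tree has a dynamic scheme of volume at most $4\sqrt P\min\{V,PY\}=O(\sqrt P)\cdot\opt$. If $P$ is also a power of two, the scheme can be taken to be static.
\end{theorem}
\begin{proof}
We use trees that consist of $N$ separate chains. Suppose that mode $k$ comes last in every chain that contains it. The static grid with $q_k=P$ then has volume $(P-1)Y_k$. Taking $k=1$ gives volume at most $PY$. It remains to achieve $4\sqrt P\,V$. Let $t$ come from a box that attains $V$.

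{\it Case 1: $t_n<r_n$ for all $n$.}
Then $\prod_nt_n=P$. Let $t_k$ be the largest coordinate, so that $t_n\le\sqrt P$ for $n\ne k$. By convexity of the exponential function, these coordinates satisfy $t_n-1\le(\sqrt P-1)\log t_n/\log\sqrt P$. Hence $\sum_{n\ne k}(t_n-1)\le2\sqrt P$. Using $r_n\le2(r_n-1)$,
\[
\frac{Y_k}{G}\le2\sum_{n\ne k}\bigl(t_n(r_n/t_n-1)+(t_n-1)\bigr)
\le4\sqrt P\,\Bigl(1+\sum_n(r_n/t_n-1)\Bigr).
\]
By \eqref{eq:psi}, $PY_k\le4\sqrt P\,V$, so the static grid with $q_k=P$ suffices.

{\it Case 2: $t_k=r_k$ for some $k$.}
Lowering the other coordinates of $t$ to $1$ shows that
\[
V\ge G\,r_k\Bigl(1+\sum_{n\ne k}(r_n-1)\Bigr)\ge r_kY_k/2 .
\]
Put mode $k$ last and start from the grid with $q_k=P$. At the last internal node of each chain $n\ne k$, regrid to $q_n=P$. No TTM communicates, and the regrids cost $r_kY_k\le2V$ in total.

If $P$ is a power of two, we can avoid the regrids. Pick any $j\ne k$, and process the modes in an order that ends with $j,k$. Use a static grid with $q_jq_k=P$, $q_j\le\sqrt P$ and $q_k\le\sqrt{2P}$. The nodes labeled $k$ have outputs of total size $Y_k$. The node labeled $j$ in a chain $n\notin\{j,k\}$ has output size $r_k|\tenZ_n|$. In chain $k$, it has output size $|\tenZ_k|\le r_k|\tenZ_j|$. So the volume is at most
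\[
q_kY_k+q_jr_kY_k\le2\sqrt P\,r_kY_k\le4\sqrt P\,V. \qedhere
\]
\end{proof}

\subsection{A Matching Example}
The following observation is used in all our examples.

\begin{lemma}
\label{lem:split}
If the root grid splits mode $n$ and the node $u$ has label $n$, then the scheme has volume at least $|\Out{u}|$.
\end{lemma}
\begin{proof}
If $u$ or one of its ancestors regrids, the tensor that moves has size at least $|\Out{u}|$. Otherwise $u$ uses the root grid and incurs $(q_n-1)|\Out{u}|$.
\end{proof}

The example has two strongly compressed modes, and a good layout splits both. A gridding scheme that does so must communicate along one of them before it has compressed the other.

\begin{theorem}
\label{thm:gap}
Let $P\ge2$ and $s=\lceil\sqrt P\rceil$. Take $N=3$, $K_1=K_2=K_3=P$ and $(r_1,r_2,r_3)=(s^3,s^3,s^2)$. Every dynamic scheme on every TTM-tree has volume at least $(P-1)s^3G$, whereas $\opt\le72\,s^4G$. The ratio is therefore $\Omega(\sqrt P)$.
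\end{theorem}
\begin{proof}
Every node of depth $1$ has output size at least $s^5G$, and every internal node has input size at least $s^5G$. So a scheme that regrids has volume at least $s^5G\ge(P-1)s^3G$. If the root grid splits two modes, then one of them labels a child of the root, and Lemma~\ref{lem:split} gives the same bound.

The remaining schemes are static, with $q_n=P$ for a single mode $n$. Choose $j\in\{1,2\}$ different from $n$. The path to leaf $j$ has a node labeled $n$, which incurs at least $(P-1)|\tenZ_j|=(P-1)s^3G$.

On the other hand, the box $(L_1/\sqrt P,\,L_2/\sqrt P,\,L_3)$ and \eqref{eq:psi} give
\[
V\le\Psi(\sqrt P,\sqrt P,1)\le(2s^3\sqrt P+s^2P)\,G\le3s^4G .
\]
Theorem~\ref{thm:main} completes the proof.
\end{proof}

{\bf Remarks:}
When $P=s^2$, the saving can be realized with little extra arithmetic. The all-at-once scheme on the grid $(s,s,1)$ has volume $\bigl(2(s-1)s^3+(s^2-1)s^2\bigr)G<3s^4G$. This is at least $\sqrt P/4$ times smaller than the volume of any dynamic scheme. Each block is a cube of side $s^2K_1$, and can be processed by a local tree with two nodes of depth $1$ and three of depth $2$. The total load is $(2+3/P)K_1|\tenT|$, while every TTM-tree has load at least $2K_1|\tenT|$.

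The restriction on $P$ in Theorem~\ref{thm:upper} cannot be dropped. Take $N=3$, $P=4$, and $K_n=2$, $L_n=2r$ for all $n$. Every grid splits two modes, so by Lemma~\ref{lem:split} every scheme has volume at least $r^2G$. However, $\opt\le2PY=16\,rG$.

The same effect occurs at moderate sizes. Consider a $20^6$ tensor with a $2^6$ core on $32$ processors. The length, ratio and processor count are among those used for the benchmark of \cite{source}. Every grid splits five modes, so every scheme on every tree has volume at least $|\tenT|/10=6{,}400{,}000$. On the same grid, the all-at-once scheme has volume $(5\cdot15+31)\cdot640=67{,}840$, which is $94$ times smaller.

\section{Dynamic Gridding on Load-Optimal Trees}
The planner of \cite{source} fixes a tree of minimum load before it considers grids. We show that the $O(\sqrt P)$ guarantee then fails. Such a tree can be forced to multiply along every mode within its top half, where the tensors are still large.

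\begin{theorem}
\label{thm:planner}
Let $N=2k\ge4$, and let $K_n=K$ and $L_n=rK$ for all $n$, with an integer $r\ge3$. Let $P\ge2$ divide $K$.
\begin{enumerate}
\item[(i)] On every TTM-tree of minimum load, every dynamic scheme has volume at least $r^kG$.
\item[(ii)] Some TTM-tree has load at most $1+Nr^{1-k}$ times the minimum, and has a static scheme of volume $(P-1)(N-1)\,rG$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $h=1/r$, and let $\lambda_d$ be the number of internal nodes of depth $d$. The load of a tree is
\[
K|\tenT|\sum_{d=1}^{N-1}\lambda_d\,h^{d-1}.
\]
All the leaves have the same depth, so $2\le\lambda_1\le\cdots\le\lambda_{N-1}\le N$.

(i) We first build a reference tree. Divide the modes into two halves, and attach to the root one chain for each half. Below each chain, place the leaves of the other half, say $n_1,\ldots,n_k$, as follows. Attach a path labeled $n_1,\ldots,n_{k-1}$. The route to leaf $n_i$ leaves this path after $i-1$ nodes and continues through $n_{i+1},\ldots,n_k$. The resulting tree has $\lambda_d=2$ for $d\le k$, and $\lambda_{k+j}=2(j+1)$ for $1\le j<k$.

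A tree with $\lambda_k\ge3$ has $\lambda_d\ge3$ for all $d\ge k$. Its load exceeds that of the reference tree by at least
\[
K|\tenT|\,h^{k-1}\Bigl(1-\sum_{j=1}^{k-1}(2j-1)h^j\Bigr).
\]
This is positive, because $h\le1/3$ and $\sum_{j\ge1}(2j-1)3^{-j}=1$. So a tree of minimum load has exactly two nodes of depth $k$.

Let $A$ and $B$ be the sets of labels on the paths to these two nodes. Each leaf $n$ lies below one of them, and so $n\notin A\cap B$. Thus $A$ and $B$ are disjoint sets of size $k$, and every mode labels a node of depth at most $k$. Such a node has output size at least $r^kG$. The root grid splits some mode, and Lemma~\ref{lem:split} applies.

(ii) Attach to the root the chains $1,\ldots,k$ and $k+1,\ldots,N-1$. Place the leaves $n>k$ below the first and the leaves $n\le k$ below the second. Reach each leaf by a separate chain through its missing modes, in increasing order. This tree has $\lambda_d=2$ for $d<k$. Its load therefore exceeds the minimum by at most $K|\tenT|\,Nh^{k-1}/(1-h)$, while the minimum is at least $2K|\tenT|$. This gives the bound on the load.

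Mode $N$ labels exactly $N-1$ nodes, each of which is the parent of a leaf and has output size $rG$. The static grid with $q_N=P$ has the stated volume.
\end{proof}

The planner thus loses a factor of at least $r^{N/2-1}/((P-1)(N-1))$. For $N=4$ and $P=2$, this is $r/3$. For fixed $r$ and $P$, it is exponential in $N$.

\section{Conclusions}
We determined the minimum communication volume of the TTM component up to an absolute constant, for equal layouts, generic replicated factors and $L_n\ge2K_n\ge4$. When $P$ is at most the smallest core length, the largest possible improvement over the best tree and dynamic scheme is $\Theta(\sqrt P)$. The improvement over a planner that first minimizes the load is unbounded. These results suggest choosing the tree and the grids together, and allowing the planner to postpone summations.

Our bounds concern total volume, and we did not optimize the arithmetic or the traffic per processor of the matching algorithms. The bounds also require the tensors $\tenZ_n$ to be formed, from one common set of factors. We leave open the volume needed when the factors are updated between chains, or when only the new factor matrices are required.

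\end{document}
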